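# Extreme change-point detection with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series of three noisy points jumps in level once, and we must say where. The nearest-neighbor rule is known to beat a coin flip when the noise is Gaussian. We ask what happens when the noise is i.i.d. but otherwise arbitrary. On the line the rule always beats chance, by a margin that we identify exactly. It can lose in the plane. Its worst-case accuracy is $1/3+\Theta(1/d)$ in Euclidean $\mathbb R^d$, and tends to $1/4$ for every other $\ell_p$ norm. In each dimension we find all the invariant rules that never lose to chance under time-reversible noise. The best is the nearest-neighbor rule applied after a random projection. Finally, the least-squares change-point estimator, which is the nearest-neighbor rule for three points, can lose to a random guess for every longer series.

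## I. Introduction

This work starts from Bleakley's study [1] of the shortest series in which there is a change-point to locate. We see $X$, $Y$ and $Z$. The outer points come from two different distributions, and $Y$ is equally likely to come from either. Bleakley showed that grouping $Y$ with its nearer neighbor beats a coin flip for two Gaussians with equal variance. He conjectured that this rule beats chance for all pairs of distributions, and that it is optimal.

Bleakley and Ramdas [2] have since proved that the rule beats chance for any two distinct Gaussians on $\mathbb R$, and for distinct Gaussians with a common covariance on $\mathbb R^d$. They also refuted the general conjecture, with two distributions on $\mathbb R$ for which the accuracy is $0.49173$ and with a further example for $d\ge3$. They then constructed other rules, based on kernels or on order, which always beat chance.

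Between two Gaussians and two arbitrary distributions lies the standard model of change-point analysis: a jump in level, observed in noise of unknown law. The counterexample on $\mathbb R$ in [2] is not of this form. Was Gaussianity needed in Bleakley's theorem, or only the fact that one distribution is a translate of the other? And if the rule can fail for translates, how badly?

We show that on the line no assumption on the noise law is needed (Section III). In higher dimensions the rule can fail, and the sharp dimension-free lower bound is $1/3$ for the Euclidean norm (Section IV) but $1/4$ for every other $\ell_p$ norm (Section V). We then prove a form of the optimality conjecture (Section VI) and turn to longer series (Section VII). To our knowledge these questions have not been treated before.

## II. A general question

Fix a norm on $\mathbb R^d$, a jump $\epsilon\neq0$, and a random noise $(\xi_1,\xi_2,\xi_3)\in(\mathbb R^d)^3$. An independent fair coin decides whether we observe
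$$(X,Y,Z)=(\xi_1,\ \xi_2,\ \xi_3+\epsilon)\qquad\text{or}\qquad (X,Y,Z)=(\xi_1,\ \xi_2+\epsilon,\ \xi_3+\epsilon).$$
The *accuracy* of a rule is the probability that it names the right case. The nearest-neighbor rule names the first case if $\|X-Y\|<\|Z-Y\|$, names the second if the reverse holds, and breaks ties at random. We write $P^*$ for its accuracy.

**Question II.1.** *What is the infimum $W_p(d)$ of $P^*$ over all jumps and all i.i.d. noises, when $\mathbb R^d$ carries the $\ell_p$ norm?*

Call the noise *reversible* if $(\xi_3,\xi_2,\xi_1)$ has the same law as $(\xi_1,\xi_2,\xi_3)$. This includes i.i.d. noise. With $\operatorname{sgn}0=0$, put $A=\xi_1-\xi_2$, $B=\xi_3-\xi_2$ and
$$S(a,b)=\sum_{s=\pm1}\Big[\operatorname{sgn}\big(\|b+s\epsilon\|-\|a\|\big)+\operatorname{sgn}\big(\|a+s\epsilon\|-\|b\|\big)\Big].$$

**Lemma II.1.** *For any norm and any reversible noise,*
$$P^*=\tfrac12+\tfrac18\,\mathbb E\,S(A,B).\tag{1}$$
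*Moreover $S\ge-2$, so that $P^*\ge 1/4$.*

**Proof.** By definition,
$$P^*=\tfrac12+\tfrac14\,\mathbb E\big[\operatorname{sgn}(\|B+\epsilon\|-\|A\|)+\operatorname{sgn}(\|A-\epsilon\|-\|B\|)\big].$$
Exchanging $A$ and $B$ and averaging gives (1).

By convexity, $\max_s\|a+s\epsilon\|\ge\|a\|$, and likewise for $b$. If $\|a\|\ne\|b\|$, one of the four terms of $S$ therefore equals $1$. If $\|a\|=\|b\|$, two of them are nonnegative. In both cases $S\ge-2$. $\square$

## III. The real line

On the line, the advantage over a coin flip is half the probability that the total variation of the noise is smaller than the jump.

**Theorem III.1.** *Let $d=1$ and $D=|\xi_2-\xi_1|+|\xi_3-\xi_2|$. For every reversible noise,*
$$\tfrac12+\tfrac12\,\mathbb P(D<|\epsilon|)\ \le\ P^*\ \le\ \tfrac12+\tfrac12\,\mathbb P(D\le|\epsilon|).$$
*In particular, $P^*>1/2$ for every i.i.d. noise and every $\epsilon\ne0$.*

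**Proof.** Put $u=a+b$ and $v=b-a$. Factoring differences of squares gives
$$\operatorname{sgn}(|b+s\epsilon|-|a|)=\operatorname{sgn}(u+s\epsilon)\operatorname{sgn}(v+s\epsilon),$$
$$\operatorname{sgn}(|a+s\epsilon|-|b|)=-\operatorname{sgn}(u+s\epsilon)\operatorname{sgn}(v-s\epsilon).$$
Hence
$$S(a,b)=\big[\operatorname{sgn}(u+\epsilon)-\operatorname{sgn}(u-\epsilon)\big]\big[\operatorname{sgn}(v+\epsilon)-\operatorname{sgn}(v-\epsilon)\big].$$
This product lies in $[0,4]$. It equals $4$ if $\max(|u|,|v|)<|\epsilon|$ and $0$ if $\max(|u|,|v|)>|\epsilon|$. Since $\max(|u|,|v|)=|a|+|b|$, both bounds follow from (1).

For i.i.d. noise, some half-open interval of length $|\epsilon|/2$ has mass $q>0$, and then $\mathbb P(D<|\epsilon|)\ge q^3$. $\square$

**Remark III.1.** For Gaussian noise, $A+B$ and $B-A$ are independent, with variances $6\sigma^2$ and $2\sigma^2$. We recover the formula of [1], which is also the classical formula for the duo–trio test in sensory analysis [3].

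## IV. The Euclidean setting

### I. Worse than a coin flip

Theorem III.1 already fails in the plane. Let the noise be i.i.d. uniform on the vertices $(0,0)$, $(1,9)$, $(9,4)$, $(10,13)$ of a parallelogram, and let $\epsilon=(1,0)$. There are no ties, so $P^*=\mathbb P(\|A\|<\|B+s\epsilon\|)$, where $s$ is an independent random sign. By central symmetry, two values of $\xi_2$ suffice.

| $\xi_2$ | values of $\Vert A\Vert^2$ | values of $\Vert B\pm\epsilon\Vert^2$ | favorable pairs |
|---|---|---|---|
| $(0,0)$ | 0, 82, 97, 269 | 1, 1, 80, 81, 85, 116, 250, 290 | 16 of 32 |
| $(1,9)$ | 0, 82, 89, 97 | 1, 1, 74, 80, 81, 85, 106, 116 | 15 of 32 |

Thus $P^*=31/64$.

### II. The worst case

**Theorem IV.1.** *For every $d\ge1$,*
$$\frac13+\frac{10^{-8}}{d}\ \le\ W_2(d)\ \le\ \frac13+\frac{3d+1}{6d^2}.$$

The upper bound comes from slightly deformed equilateral sets. We state the construction for any norm, since we will use it again.

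**Lemma IV.1.** *Let $p\ge1$ and $R>0$. Let $g_{ij}=g_{ji}>0$ for distinct $i,j\in\{1,\dots,N\}$, with no ratio $g_{ik}/g_{ij}$ equal to $2$. Suppose that points $z_1,\dots,z_N$ and a jump $\epsilon\neq0$ depend on $t>0$, and that as $t\to0$ we have $\epsilon\to0$ and*
$$\|z_i-z_j+s\epsilon\|^p=R+t\,g_{ij}(1+s\sigma_{ij})+o(t)\qquad(i\ne j,\ s=-1,0,1)$$
*for some fixed signs $\sigma_{ij}$. Let $L$ be the number of ordered triples $(i,j,k)$ of distinct indices with $g_{ik}>2g_{ij}$. Then for small $t$, i.i.d. noise uniform on the $z_i$ produces no ties, and*
$$P^*=\frac12+\frac{N-L}{2N^3}.$$

**Proof.** Take $a=z_j-z_i$ and $b=z_k-z_i$, with $t$ small. If $a=b=0$, then $S=4$. If exactly one of them is zero, then $S=2-2=0$. Otherwise
$$S(a,b)=\operatorname{sgn}(2g_{ik}-g_{ij})+\operatorname{sgn}(2g_{ij}-g_{ik})-2.$$
This is $-2$ if one of $g_{ij},g_{ik}$ exceeds twice the other, and $0$ if not. All comparisons are strict, and $\mathbb E\,S=(4N-4L)/N^3$. $\square$

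**Proof of Theorem IV.1.**

*Step 1: the upper bound.* Let $N=d$ and $g_{ij}=|4^i-4^j|$. In the standard basis, set
$$z_i=e_i-\frac t4\sum_{j\ne i}g_{ij}e_j,\qquad \epsilon=\frac t2\sum_i4^ie_i .$$
Then
$$\|z_i-z_j+s\epsilon\|^2=2+tg_{ij}+st(4^i-4^j)+O(t^2).$$
For $i<j<k$ we have $g_{ik}>2g_{ij}$ and $g_{jk}>2g_{ij}$, while $g_{jk}<g_{ik}<2g_{jk}$. So $L=2\binom d3$, and Lemma IV.1 gives $P^*=\frac13+\frac{3d+1}{6d^2}$.

*Step 2: a triangle loses at no more than two vertices.* Now take any i.i.d. noise. Rescale so that $\|\epsilon\|=1$, and put $g(a)=2|\langle a,\epsilon\rangle|$. If $\Delta=\|b\|^2-\|a\|^2\ge0$, then
$$S(a,b)=1+\operatorname{sgn}(\Delta+1-g(b))+\operatorname{sgn}(1+g(a)-\Delta)+\operatorname{sgn}(1-g(a)-\Delta).$$
If $S(a,b)<0$, none of the last three terms equals $1$, so
$$g(a)+1\ \le\ \|b\|^2-\|a\|^2\ \le\ g(b)-1.\tag{2}$$

In a triangle $x,y,z$, possibly degenerate, say that the vertex $y$ *loses* if $S(x-y,z-y)<0$. Suppose that all three vertices lose. By (2) the sides have distinct lengths, say $\|a\|<\|b\|<\|c\|$, and
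$$g(a)+g(b)+2\le\|c\|^2-\|a\|^2\le g(c)-1.$$
This is impossible, since $c=\pm a\pm b$ gives $g(c)\le g(a)+g(b)$.

Call a triangle *critical* if two of its vertices lose. Let $\eta$ be the probability that $\xi_1,\xi_2,\xi_3$ is not critical. Averaging (1) over the three vertices and using $S\ge-2$, we get
$$P^*\ge\frac12+\frac{-4+2\eta}{24}=\frac13+\frac\eta{12}.\tag{3}$$

Call $\langle x,\epsilon\rangle$ the *height* of $x$. If the heights of a critical triangle have range $\rho$, then $g\le2\rho$ on each side. So (2) shows that
$$\rho\ge1,\quad\text{and any two squared side lengths differ by at most }4\rho.\tag{4}$$

*Step 3: a nearly equilateral set.* It remains to bound $\eta$ from below. Let $\xi_1,\xi_2,\dots$ be independent draws of the noise, with heights $H_i$. Translate so that $0$ is a median of $H_1$, and let $m$ be a median of $|H_1|$.

If $m\le400$, then $801$ half-open unit intervals carry at least half the mass of $H_1$. By (4), three points with heights in the same interval do not form a critical triangle. Hence $\eta\ge1/(8\cdot801^2)$ by convexity, and (3) gives the theorem. It also does so if $\eta>1/(6400d)$. We therefore assume that $m>400$ and $\eta\le1/(6400d)$, and seek a contradiction.

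Conditionally on $|H_3|,|H_4|\le m$, the triangles $\xi_1,\xi_2,\xi_3$ and $\xi_2,\xi_3,\xi_4$ are both critical with probability at least $1-8\eta$. Fix values of $\xi_3,\xi_4$ in this event for which the same bound holds, and put $R=\|\xi_3-\xi_4\|^2$. Applying (4) twice, with probability at least $1-8\eta$ we have
$$\big|\,\|\xi_1-\xi_2\|^2-R\,\big|\le8|H_1|+8|H_2|+12m.\tag{5}$$

Now draw $M=100d$ fresh points. The expected number of pairs violating (5) is at most $4\eta M^2\le M/16$. With probability at least $1/2$, there are therefore at most $M/8$ such pairs.

Each of the conditions $H\ge0$, $H\le0$ and $|H|\ge m$ has probability at least $1/2$. By Chebyshev's inequality, each is met by at least $3M/8$ of the points, except with probability at most $16/M$. Since $48/M<1/2$, some sample has all four properties.

Delete one point from each violating pair. This leaves points $z_1,\dots,z_N$ with $N\ge d+2$. Every pair satisfies (5), and each of the three conditions is met by at least $N/4$ of the points.

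*Step 4: this set does not fit in $\mathbb R^d$.* We use a rank argument of the kind familiar for equilateral sets [4]. Let $h_i$ be the heights of the $z_i$, let $\bar h$ be their mean, and let $\sigma^2=\frac1N\sum h_i^2$. Then $m\le2\sigma$.

Put $E_{ij}=\|z_i-z_j\|^2-R$ for $i\ne j$, and $E_{ii}=0$. By (5), the Frobenius norm of $E$ is at most $16N\sigma+12Nm\le40N\sigma$. For any unit vector $c\in\mathbb R^N$ with $\sum c_i=0$,
$$\Big\|\sum_ic_iz_i\Big\|^2=-\frac12\sum_{i,j}c_ic_j\|z_i-z_j\|^2=\frac R2-\frac12c^{\mathsf T}Ec.$$
Since $N\ge d+2$, the left side vanishes for some such $c$. Hence $R\le40N\sigma$, and the left side is at most $40N\sigma$ for every such $c$. Taking $c_i$ proportional to $h_i-\bar h$ and projecting on $\epsilon$ gives
$$\sum_i(h_i-\bar h)^2\le40N\sigma.$$

At least $N/4$ of the heights satisfy $h_i\bar h\le0$, so $N\bar h^2\le4\sum(h_i-\bar h)^2$. Therefore
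$$N\sigma^2=N\bar h^2+\sum_i(h_i-\bar h)^2\le200N\sigma.$$
This gives $m\le2\sigma\le400$, a contradiction. $\square$

**Remark IV.1.** Our examples have no ties. Convolving the noise with a sufficiently narrow smooth bump therefore leaves their accuracy unchanged, so the failure is not an artifact of atoms. We have not determined the exact value of $W_2(d)$ for any $d\ge2$.

## V. Other norms

Step 2 used the linearity of $a\mapsto\langle a,\epsilon\rangle$. One might still expect the dimension-free bound to vary continuously with $p$. In fact it drops at once to the lowest value that Lemma II.1 allows.

**Theorem V.1.** *For every $p\in[1,\infty]$ with $p\ne2$, we have $\lim_{d\to\infty}W_p(d)=1/4$.*

**Proof.** $W_p(d)$ is nonincreasing in $d$ and is at least $1/4$. It suffices to obtain $P^*=\frac14+\frac3{4N}$ in some dimension, for each $N\ge3$.

First let $1<p<\infty$. Use one coordinate for each pair $k<l$ in $\{1,\dots,N\}$. Given a symmetric matrix $c$ and an antisymmetric matrix $h$, both with zero diagonal, set
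$$z_i(k,l)=(1+tc_{kl})(\mathbf 1_{\{i=k\}}-\mathbf 1_{\{i=l\}}),\qquad\epsilon(k,l)=th_{kl}.$$
Up to sign, the coordinates of $z_i-z_j+s\epsilon$ are:

- $2+2tc_{ij}+sth_{ij}$;
- $1+tc_{il}+sth_{il}$ and $1+tc_{jl}-sth_{jl}$, for each $l\ne i,j$;
- $O(t)$ in all remaining positions.

Write $c_{i\cdot}$ and $h_{i\cdot}$ for row sums. Since $p>1$,
$$\|z_i-z_j+s\epsilon\|_p^p=2^p+2(N-2)+pt\,(\hat c_{ij}+s\hat h_{ij})+o(t),$$
where
$$\hat c_{ij}=(2^p-2)c_{ij}+c_{i\cdot}+c_{j\cdot},\qquad\hat h_{ij}=(2^{p-1}-2)h_{ij}+h_{i\cdot}-h_{j\cdot}\qquad(i\ne j).$$

The linear map $c\mapsto\hat c$ is invertible, because
$$\sum_{i<j}c_{ij}\hat c_{ij}=(2^p-2)\sum_{i<j}c_{ij}^2+\sum_ic_{i\cdot}^2.$$
So is $h\mapsto\hat h$. Indeed, if $\hat h=0$, summing over $j$ gives $(2^{p-1}-2+N)h_{i\cdot}=0$. Then $(2^{p-1}-2)h=0$, and $h=0$ because $p\ne2$.

Let the $g_{ij}$, $i<j$, be distinct powers of $4$. Choose $c$ and $h$ so that $p\hat c_{ij}=p\hat h_{ij}=g_{ij}$ for $i<j$. Lemma IV.1 applies with $L=3\binom N3$ and gives $P^*=\frac14+\frac3{4N}$.

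For $p=1$ and $p=\infty$, start from the example for $p=3/2$. For every $\delta>0$, the space $\ell_{3/2}^d$ embeds linearly with distortion at most $1+\delta$ into some $\ell_1^{d'}$ [5]. It also embeds in this way into some $\ell_\infty^{d'}$, by taking a fine net of the dual sphere. The example involves finitely many comparisons, all strict, so for small $\delta$ its image has the same accuracy. $\square$

## VI. An optimal rule

What should replace the nearest-neighbor rule in Euclidean $\mathbb R^d$, and is the rule optimal on the line?

A general rule is a Borel function $\psi(x,y,z)\in[-1,1]$. It groups $y$ with $x$ with probability $(1+\psi)/2$. We call it:

- *invariant* if $\psi(z,y,x)=-\psi(x,y,z)$, and $\psi$ is unchanged when the same translation, orthogonal map or dilation is applied to all three points;
- *safe* if its accuracy is at least $1/2$ for every jump and every reversible noise.

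An invariant rule is a function of $u=x+z-2y$ and $v=z-x$, and we write it as $\psi(u,v)$. Define the *angle rule* by
$$\psi^*(u,v)=1-\frac2\pi\,\angle(u,v),$$
with $\psi^*=0$ if $u$ or $v$ is zero. For $d=1$ this is the nearest-neighbor rule.

**Theorem VI.1.** *Let $d\ge1$. The angle rule is invariant and safe, and it strictly beats chance for every i.i.d. noise and every jump. Every invariant safe rule equals $c\,\psi^*$ almost everywhere, for some $c\in[0,1]$.*

**Proof.** Invariance is clear. For a uniform unit vector $\Theta$, the random hyperplane identity [6] states that
$$\psi^*(u,v)=\mathbb E\big[\operatorname{sgn}\langle\Theta,u\rangle\operatorname{sgn}\langle\Theta,v\rangle\big].$$
(The same averaging is used to build multivariate tests; see [7].) So $\psi^*$ is the nearest-neighbor rule applied after projection on $\Theta$. The projected jump is almost surely nonzero, and the first assertion follows from Theorem III.1.

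Now let $\psi$ be invariant and safe. It is odd in $v$ and unchanged by $(u,v)\mapsto(-u,-v)$, so it is also odd in $u$. Take the noise to be uniform on a triple with coordinates $(u,v)$ and its reversal, which has coordinates $(u,-v)$. The accuracy is then $\frac12$ plus one eighth of
$$\psi(u+\epsilon,v+\epsilon)-\psi(u-\epsilon,v+\epsilon)-\psi(u+\epsilon,v-\epsilon)+\psi(u-\epsilon,v-\epsilon).$$
This expression is therefore nonnegative for all $u,v,\epsilon$. Replace $\epsilon$ by $t\epsilon$, divide by $4t^2$ and let $t\to0$. In the sense of distributions,
$$(\epsilon\cdot\nabla_u)(\epsilon\cdot\nabla_v)\,\psi\ge0.\tag{6}$$

*The case $d=1$.* By (6), $\nu=\partial_u\partial_v\psi$ is a locally finite nonnegative measure on $\mathbb R^2$. Since $\psi$ is dilation invariant, all discs centered at the origin have the same $\nu$-mass. Hence $\nu=4c\,\delta_0=c\,\partial_u\partial_v\psi^*$ for some $c$.

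Mollify $\psi-c\psi^*$ with a kernel that is even in each variable. The result has the form $f_1(u)+f_2(v)$ and is odd in each variable, so it vanishes. Thus $\psi=c\psi^*$ almost everywhere.

*The case $d=2$.* Identify $\mathbb R^2$ with $\mathbb C$. For nonzero $u,v$, write $u/v=e^\zeta$ with $\zeta=r+i\theta$. By invariance $\psi(u,v)=G(\zeta)$, where $G$ is bounded and
$$G(\bar\zeta)=G(\zeta),\qquad G(\zeta+i\pi)=-G(\zeta).\tag{7}$$
For $\epsilon=1$, the left side of (6) is $-\nabla^2G(\zeta)[1/u,1/v]$, where $\nabla^2G$ is the real Hessian.

Put $\omega=e^{i\theta/2}/u$, so that $1/u=e^{-i\theta/2}\omega$ and $1/v=e^re^{i\theta/2}\omega$. The pair $(\zeta,\omega)$ is a smooth local coordinate system. In it, (6) reads
$$\cos^2(\theta/2)\,\nabla^2G(\zeta)[\omega,\omega]\ \le\ \sin^2(\theta/2)\,\nabla^2G(\zeta)[i\omega,i\omega].$$
Both sides are quadratic forms in $\omega$ whose coefficients are distributions in $\zeta$. Testing against products whose $\omega$-factor concentrates at a point shows that the inequality holds for each fixed $\omega\ne0$. The choices $\omega=1$ and $\omega=i$ give
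$$\cos^2(\theta/2)\,G_{rr}\le\sin^2(\theta/2)\,G_{\theta\theta},\qquad\cos^2(\theta/2)\,G_{\theta\theta}\le\sin^2(\theta/2)\,G_{rr}.\tag{8}$$

Multiply these by $\cos^2(\theta/2)$ and $\sin^2(\theta/2)$ respectively, and add. We obtain $\cos\theta\,G_{rr}\le0$. Inside the strip $|\theta|<\pi/2$, mollifications of $G$ are thus bounded and concave in $r\in\mathbb R$, hence constant in $r$. By (7), $G$ is almost everywhere a function of $\theta$ alone.

Now (8) forces $G_{\theta\theta}=0$ on $0<\theta<\pi$. By (7) again, $G=c(1-2|\theta|/\pi)$ almost everywhere on $|\theta|<\pi$, for some $c$.

*The case $d>2$.* The restriction of $\psi$ to a plane is invariant and safe. By invariance, $\psi(u,v)=G(r+i\theta)$ with $r=\log(\|u\|/\|v\|)$, $\theta=\angle(u,v)$ and $G$ as above. Null sets of $(r,\theta)$ pull back to null sets of $(u,v)$, so again $\psi=c\psi^*$ almost everywhere.

In all cases, $|\psi|\le1$ gives $|c|\le1$, and safety for Gaussian noise gives $c\ge0$. $\square$

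**Corollary VI.1.** *Among invariant safe rules, the angle rule has the highest accuracy, simultaneously for every jump and every reversible noise with a joint density. On the line, the optimal rule in this sense is the nearest-neighbor rule.*

**Proof.** For such noise, a rule equal to $c\psi^*$ almost everywhere has $c$ times the advantage of $\psi^*$ over a coin flip. That advantage is nonnegative. $\square$

**Remark VI.1.** The proof uses safety under dependent reversible noise. We make no uniqueness claim for rules that are only required to be safe under i.i.d. noise.

## VII. Longer series

We return to the line and observe $X_i=\xi_i+\epsilon\mathbf 1_{\{i>\tau\}}$ for $1\le i\le n$. The noise is i.i.d., and $\tau$ is independent of it and uniform on $\{1,\dots,n-1\}$. A random guess finds $\tau$ with probability $1/(n-1)$.

Two estimators reduce to the nearest-neighbor rule when $n=3$. Both break ties uniformly at random. The *largest-jump estimator* maximizes $|X_{k+1}-X_k|$. The *least-squares* (normalized CUSUM) estimator maximizes $|T_k(X)|$, where $T_k(x)=\langle w_k,x\rangle$ and $w_k$ is the unit vector given by
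$$w_k(i)=\frac1{m_k}\Big(\mathbf 1_{\{i>k\}}-\frac{n-k}n\Big),\qquad m_k=\sqrt{\frac{k(n-k)}n}.$$
That least squares agrees with the nearest-neighbor rule at $n=3$ was noted in [1]. Only one of the two estimators inherits Theorem III.1.

**Theorem VII.1.**

*(i) For every $n\ge3$, every noise law and every $\epsilon\ne0$, the largest-jump estimator finds $\tau$ with probability greater than $1/(n-1)$.*

*(ii) Let $n\ge4$ and $\eta>0$, and let $\phi$ be the standard Gaussian density. There is a smooth noise density $f$ with $|f/\phi-1|\le\eta$ for which the least-squares estimator finds $\tau$ with probability less than $1/(n-1)$, for all sufficiently small $\epsilon\ne0$.*

**Proof of (i).** By time reversal, the success probability is the same for $\epsilon$ and $-\epsilon$. It therefore equals $\mathbb EK/(2(n-1))$, where $K$ is the sum, over all $\tau$ and both signs, of the success probabilities given the noise.

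Put $a_k=|\xi_{k+1}-\xi_k|$. One sign raises $a_\tau$ to $a_\tau+|\epsilon|$, and the other replaces it by $|a_\tau-|\epsilon||$. The remaining $a_k$ do not change.

Raising a largest $a_k$ always succeeds, so $K\ge2$ if the maximum is attained twice. Otherwise let $a$ be the maximum, and let $a'$ be the next value, attained $j$ times. Besides the success from raising $a$, we have the following.

- If $a-a'>|\epsilon|$, the other sign at $a$ also succeeds.
- If $a-a'<|\epsilon|$, raising $a'$ succeeds.
- If $a-a'=|\epsilon|$, these cases together contribute $\frac1{j+1}+\frac j2\ge1$.

Thus $K\ge2$ always. When all $a_k<|\epsilon|/2$, which has positive probability, $K=2(n-1)>2$. $\square$

**Proof of (ii).** We add a small, rapid oscillation to $\phi$.

*Step 1: the second derivative.* Let $C_k=\{x:|T_k|>|T_j|\text{ for all }j\ne k\}$. For a Schwartz density $f$, the success probability is
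$$P(\epsilon)=\frac1{n-1}\sum_k\int_{C_k}f^{\otimes n}(x-\epsilon m_kw_k)\,dx.$$
Time reversal maps $w_k$ to $-w_{n-k}$ and $C_k$ to $C_{n-k}$. So $P$ is smooth and even, with $P(0)=1/(n-1)$ and
$$(n-1)P''(0)=\Lambda(f^{\otimes n}),\qquad\Lambda(F):=\sum_km_k^2\int_{C_k}\partial_{w_k}^2F.$$
The functional $\Lambda$ is invariant under time reversal. It suffices to make $\Lambda(f^{\otimes n})$ negative.

For $j<k$ and $s=\pm1$, consider the face
$$\Gamma=\{T_k=sT_j,\ |T_k|>|T_l|\text{ for all }l\ne j,k\}.$$
Its normal is $\nu_\Gamma=w_k-sw_j$. Put $q_\Gamma=m_k^2w_k+sm_j^2w_j$. The divergence theorem gives
$$\Lambda(F)=-\frac12\sum_\Gamma\|\nu_\Gamma\|\int_\Gamma\operatorname{sgn}(T_k)\,\langle q_\Gamma,\nabla F\rangle.$$

Let $H$ be a Schwartz function and let $\gamma\in\mathbb R^n$. Apply the Riemann–Lebesgue lemma on each face to which $\gamma$ is not normal. Both as $\lambda\to+\infty$ and as $\lambda\to-\infty$,
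$$\frac{\Lambda(He^{i\lambda\langle\gamma,\cdot\rangle})}{i\lambda}\ \longrightarrow\ J(H,\gamma):=-\frac12\sum_{\Gamma:\ \gamma\in\mathbb R\nu_\Gamma}\|\nu_\Gamma\|\,\langle q_\Gamma,\gamma\rangle\int_\Gamma\operatorname{sgn}(T_k)\,H.\tag{9}$$

*Step 2: one nonzero term.* Let $\Gamma_0$ be the face with $(j,k,s)=(1,2,1)$, and fix $\gamma=w_2-w_1$. For $j<k$,
$$\rho_{jk}:=\langle w_j,w_k\rangle=\sqrt{\frac{j(n-k)}{k(n-j)}}\in(0,1).$$
At $x^0=w_1+w_2$ we have $T_1=T_2=1+\rho_{12}$, and $T_l=(1+\rho_{12})\rho_{2l}$ for $l>2$. So $x^0\in\Gamma_0$.

Let $\chi\ge0$ be a smooth bump with $\chi(0)>0$. Put $\chi_l=\chi(\cdot-x^0_l)$ and $H=\chi_1\otimes\dots\otimes\chi_n$. Take $\chi$ narrow enough that $T_2>0$ on the support of $H$.

Because $n\ge4$, the ratio $m_2^2/m_1^2=2(n-2)/(n-1)$ lies in $(1,2)$. Hence
$$\langle q_{\Gamma_0},\gamma\rangle=(m_2^2-m_1^2)(1-\rho_{12})\ne0.$$
The $w_k$ are linearly independent, so $\Gamma_0$ is the only face normal to $\gamma$. Therefore $J(H,\gamma)\ne0$.

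*Step 3: no cancellation.* For $\delta>0$ and phases $\alpha_1,\dots,\alpha_n$, set
$$f_\lambda(x)=\phi(x)+2\delta\sum_{l=1}^n\chi_l(x)\cos(\lambda\gamma_lx+\alpha_l).$$
By (9), $\Lambda(f_\lambda^{\otimes n})/\lambda$ has the same limit $Q(\alpha)$ as $\lambda\to\pm\infty$, and $Q$ is a real trigonometric polynomial. Its coefficient of $e^{i(\alpha_1+\dots+\alpha_n)}$ is
$$i\delta^n\sum_\pi J\big(\chi_{\pi(1)}\otimes\dots\otimes\chi_{\pi(n)},\ (\gamma_{\pi(1)},\dots,\gamma_{\pi(n)})\big),\tag{10}$$
where the sum is over all permutations.

A term can be nonzero only if the rearranged $\gamma$ is parallel to some $w_k-sw_j$. Such a vector has exactly two jumps between consecutive coordinates. They occur after positions $j$ and $k$, and have sizes $1/m_j$ and $1/m_k$.

Now $\gamma_3=\dots=\gamma_n$, and the three gaps
$$|\gamma_1-\gamma_2|=\frac1{m_1},\qquad|\gamma_2-\gamma_3|=\frac1{m_2},\qquad|\gamma_1-\gamma_3|=\frac1{m_1}-\frac1{m_2}$$
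are positive and distinct, since $m_1<m_2<2m_1$. Up to reversal, the rearrangements with two jumps are
$$\gamma,\qquad(\gamma_2,\gamma_1,\gamma_3,\dots,\gamma_3),\qquad(\gamma_1,\gamma_3,\dots,\gamma_3,\gamma_2).$$
Each of the last two could be parallel to a normal only if $|\gamma_1-\gamma_3|=|\gamma_2-\gamma_3|$, which is false. So only $\gamma$ and its reversal contribute.

Since $\chi_3=\dots=\chi_n$ and $\Lambda$ is invariant under reversal, (10) equals $2(n-2)!\,i\delta^nJ(H,\gamma)$, which is nonzero.

Fix a small $\delta$, and choose $\alpha$ with $Q(\alpha)\ne0$. For large $|\lambda|$ with $\lambda Q(\alpha)<0$, we have $\Lambda(f_\lambda^{\otimes n})<0$. The bumps have compact support, so $f_\lambda/\phi=1+O(\delta)$ uniformly in $x$, $\lambda$ and $\alpha$. The density $f=f_\lambda/\int f_\lambda$ thus has the required properties. $\square$

**Remark VII.1.** By Theorems III.1 and VII.1, least squares beats chance for every noise law and every jump if and only if $n=3$. What singles out three points is the equality $m_1=m_2$: only then do all change-point locations carry the same signal strength.
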